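# Efficiency Measurement: an Elementary Proof of Complete Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Aragon, Daouia and Thomas-Agnan estimate the efficiency measure $P(Y\le y\mid X\le x)$ by smoothing and then isotonizing. Their main theorem says that, for any $\theta<1/2$, $n^\theta$ times the uniform error tends completely to zero on compact rectangles whose inputs are interior to the support. It assumes an i.i.d. sample with a smooth density, a measure nonincreasing in the inputs, nonnegative second-order kernels and bandwidths $o(n^{-1/4})$. We give a short proof that uses no covering, no exponential inequality and no result on empirical processes. Their Lipschitz condition on the kernels and their lower bound on the bandwidths are not needed. We also reprove, separately, their functional limit theorem for smooth, compactly supported distributions and undersmoothed estimators.

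**Mesure d'efficacité : une preuve élémentaire de la convergence uniforme complète**

**RÉSUMÉ.** – Nous démontrons le théorème principal d'Aragon, Daouia et Thomas-Agnan, sous une partie de leurs hypothèses, sans recouvrement ni inégalité exponentielle. Leur théorème limite fonctionnel est redémontré séparément.

*Key words:* Conditional Distribution Function; Integrated Kernels; Isotonization; Complete Convergence.

## 1 Introduction

Productive efficiency has traditionally been measured by a distance to the production frontier (FARRELL [1957]). CAZALS, FLORENS and SIMAR [2002] obtained robust alternatives by comparing a firm with those that use no more inputs than it does. In this spirit, ARAGON, DAOUIA and THOMAS-AGNAN [2006], hereafter ADT, score a firm by a conditional distribution function (df). They estimate it by a ratio of kernel-smoothed df's, which is then made monotone as in MUKERJEE and STERN [1994]. Their main result, Theorem 3.2, is the complete uniform convergence of this final estimator at every rate $n^{-\theta}$ with $\theta<1/2$.

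The difficulty lies in the uniformity. ADT cover the domain by polynomially many cells and control the oscillation in each cell through a Lipschitz condition on the integrated kernel and a lower bound on the bandwidths. They then combine Hoeffding's inequality with a union bound. A further argument keeps the random denominator away from zero.

The shortest alternative known to us comes from the univariate theory of kernel df estimators (NADARAYA [1964], WINTER [1979]; see TENREIRO [2015] for more references). One writes the smoothed df as an average of translates of the empirical df and quotes a maximal inequality for the latter. This moves the difficulty into the quoted inequality, which in several dimensions is that of KIEFER and WOLFOWITZ [1958] or KIEFER [1961]. The short proofs of REEVE [2024] and LE BOUDEC [2026] concern dimension one. A maximal inequality sufficient for the purpose can also be obtained by bracketing, but the grid and the union bound then return.

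Our proof rests on one deterministic fact. If a monotone function differs from a Lipschitz function by $\delta$ at some point, it differs from it by at least $\delta/2$ on a cube of side proportional to $\delta$. A power of the uniform error is therefore bounded by an integral of pointwise errors. By Fubini's theorem, only the moments at a single point are needed, and these follow by expanding a power of a sum. An algebraic identity removes the random denominator.

This way of bounding a supremum comes from discrepancy theory. See PROINOV [1985] in dimension one, and NIEDERREITER, TICHY and TURNWALD [1990] in several dimensions. HEINRICH, NOVAK, WASILKOWSKI and WOŹNIAKOWSKI [2001] and GNEWUCH [2005] combine it with even moments to bound discrepancies of uniformly distributed points. The moment expansion goes back to Cantelli's proof of the strong law. Our treatment of the isotonization condenses that of ADT (see also DAOUIA and SIMAR [2005]). What we contribute is the resulting proof of ADT's theorem, in which every step is carried out from first principles.

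Section 2 fixes the notation. Section 3 defines the estimators and states the two theorems of ADT, with their original numbers. Section 4 concludes. The proofs are in the Appendix, where the main theorem comes first and needs only Lemmas A.1 and A.2.

## 2 The Efficiency Measure

Let $Z=(X,Y)\in\mathbb R_+^p\times\mathbb R_+^q$ collect the inputs and outputs of a firm, and put $d=p+q$. Write $F$ for the df of $Z$, $\Psi$ for its support and $F_X$ for the df of $X$. Where $F_X(x)>0$, the efficiency measure is

$$\alpha(x,y)=P(Y\le y\mid X\le x)=F(x,y)/F_X(x).$$

The observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $Z$.

Vectors are ordered componentwise, $|z|=\max_j|z^j|$, and $\|g\|_T=\sup_T|g|$. We write $\xi_n\xrightarrow{co.}0$ when $\sum_nP(|\xi_n|>\varepsilon)<\infty$ for every $\varepsilon>0$. Probabilities and expectations may be read as outer ones wherever measurability is in doubt.

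## 3 Nonparametric Estimation

**Smoothing step:** Let $K_0$ on $\mathbb R^p$ and $K_1$ on $\mathbb R^q$ be products of univariate kernels, each with integral one, and let $H_l(t)=\int_{u\le t}K_l(u)\,du$ for $l=0,1$. For deterministic bandwidths $h_0,h_1>0$ depending on $n$, put

$$\widehat F(x,y)=\frac1n\sum_{i=1}^nH_0\Big(\frac{x-X_i}{h_0}\Big)H_1\Big(\frac{y-Y_i}{h_1}\Big),\qquad \widehat F_X(x)=\frac1n\sum_{i=1}^nH_0\Big(\frac{x-X_i}{h_0}\Big).$$

The smoothed estimator is $\widehat\alpha_n=\widehat F/\widehat F_X$, with $\widehat\alpha_n=0$ where $\widehat F_X=0$.

Its limit law plays no part in the main theorem, and we include it for completeness. It holds under the following consequences of ADT's conditions (H1)-(H2), where $r\ge1$ is an integer.

- (B1) $\Psi$ is compact and $F$ is $r$ times continuously differentiable on $\mathbb R^d$.
- (B2) $h_0=h_1=h$ with $\sqrt n\,h^r\to0$. The possibly signed kernel $K(x,y)=K_0(x)K_1(y)$ has order $r$: its moments of degrees $1,\dots,r-1$ vanish and $\int(1+|u|^r)|K(u)|\,du<\infty$.

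**THEOREM 3.1.** *Assume (B1)-(B2), and let $\Psi_*\subset\Psi$ satisfy $\inf_{(x,y)\in\Psi_*}F_X(x)>0$. Then $\sqrt n(\widehat\alpha_n-\alpha)$ converges in distribution, in the space $L^\infty(\Psi_*)$ of bounded functions, to*

$$\mathbb A(x,y)=\big[\mathbb F(x,y)-\alpha(x,y)\,\mathbb F(x,\infty)\big]/F_X(x),$$

*where $\mathbb F$ is the centered Gaussian process with covariance $F(\min(z,z'))-F(z)F(z')$.*

**Monotonicity step:** Let $D\subset\mathbb R^p$ and $S\subset\mathbb R^q$ be products of compact intervals, with $D$ interior to the support of $X$. On $D\times S$, define

$$\widehat\alpha_n^l(x,y)=\inf_{x'\in D,\ x'\le x}\widehat\alpha_n(x',y),\qquad \widehat\alpha_n^u(x,y)=\sup_{x'\in D,\ x'\ge x}\widehat\alpha_n(x',y),$$

and let $\widehat\alpha_n^\#=(\widehat\alpha_n^l+\widehat\alpha_n^u)/2$. The main theorem uses three conditions.

- (C1) For each $y\in S$, the function $\alpha(\cdot,y)$ is nonincreasing on $D$.
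- (C2) $Z$ has a twice continuously differentiable density $f$ on $\mathbb R^d$, whose second partial derivatives are integrable.
- (C3) The univariate kernels are probability densities with mean zero and finite variance, and $h_0^2+h_1^2=O(n^{-1/2})$.

**THEOREM 3.2.** *Assume (C1)-(C3). For every integer $m\ge1$,*

$$E\,\|\widehat\alpha_n-\alpha\|_{D\times S}^{\,2m+d}=O(n^{-m}).\tag{1}$$

*Moreover, for every $\theta<1/2$,*

$$n^\theta\|\widehat\alpha_n^\#-\alpha\|_{D\times S}\le n^\theta\|\widehat\alpha_n-\alpha\|_{D\times S}\xrightarrow{co.}0\quad\text{as }n\to\infty.\tag{2}$$

Statement (2) is the conclusion of ADT's Theorem 3.2, and their hypotheses imply (C1)-(C3). They assume in addition that the integrated kernels are Lipschitz, that $nh_0$ and $nh_1$ tend to infinity, and that $X$ has a smooth density.

The form of (1) shows why the method suffices. At a single point, the moment of order $2m$ of the error is $O(n^{-m})$. Passing to the supremum only changes the exponent from $2m$ to $2m+d$. The resulting rate is $n^{-m/(2m+d)}$, and $m/(2m+d)$ tends to $1/2$ as $m$ grows.

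## 4 Concluding Remarks

**Bandwidths:** The proof of Theorem 3.2 uses only that the kernels act as a centered random shift with second moment $O(n^{-1/2})$. It therefore applies unchanged with a different deterministic bandwidth $O(n^{-1/4})$ in each coordinate, however small these bandwidths are.

**Scope:** The argument gives tail bounds of every polynomial order, which is what complete convergence requires. It does not give the exponential tails available from Kiefer's inequality. We do not treat data-driven bandwidths, nor the extension of Theorem 3.1 to mixing sequences that ADT mention in a remark.

## APPENDIX: LEMMAS AND PROOFS

### The main theorem

**LEMMA A.1.** *Let $g,G:\mathbb R^d\to[0,1]$ be continuous, with $g$ nondecreasing and $G$ Lipschitz with constant $L\ge1$. For a compact set $B$, put $B^+=B+[-1,1]^d$. Then, for every integer $m\ge1$,*

$$\|g-G\|_B^{2m+d}\le2^{2m+d}L^d\int_{B^+}(g-G)^{2m}.$$

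PROOF: Take $z\in B$, put $\delta=|g(z)-G(z)|\le1$, and let $u\in[0,\delta/(2L)]^d$. If $g(z)\ge G(z)$, then

$$g(z+u)-G(z+u)\ge g(z)-G(z)-L|u|\ge\delta/2.$$

Otherwise $G(z-u)-g(z-u)\ge\delta/2$ in the same way. In both cases $|g-G|\ge\delta/2$ on a cube of side $\delta/(2L)$ contained in $B^+$. The integral is thus at least $(\delta/2)^{2m}(\delta/(2L))^d$. ∎

**LEMMA A.2.** *Under (C2)-(C3), $F$ is Lipschitz and, for every integer $m\ge1$,*

$$\sup_{z\in\mathbb R^d}E\big(\widehat F(z)-F(z)\big)^{2m}=O(n^{-m}).$$

*The same holds with $F_X$ and $\widehat F_X$ in place of $F$ and $\widehat F$.*

PROOF: Since $f$ vanishes outside $\mathbb R_+^d$, the integral $F(z)=\int_{u\le0}f(z+u)\,du$ runs over a fixed compact set when $z$ stays bounded. Differentiating under it gives $|\partial_{ij}F|\le\int|\partial_{ij}f|$. Hence, for some constant $M$ and all $z,v$,

$$|F(z+v)-F(z)-\nabla F(z)\cdot v|\le M|v|^2.\tag{A.1}$$

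Taking for $v$ a unit coordinate vector gives $|\partial_jF|\le1+M$, so $F$ is Lipschitz.

Let $V=(h_0U_0,h_1U_1)$, where $(U_0,U_1)$ has density $K_0(u_0)K_1(u_1)$ and is independent of the sample. Then $\widehat F(z)$ is the average of the independent variables $W_i=P(Z_i+V\le z\mid Z_i)\in[0,1]$, whose mean is $EF(z-V)$. As $EV=0$, (A.1) gives

$$|E\widehat F(z)-F(z)|\le M\,E|V|^2=O(n^{-1/2}).\tag{A.2}$$

Now expand $E\big(\sum_i(W_i-EW_i)\big)^{2m}$. Each term is at most $1$, and it vanishes if some index occurs exactly once. The remaining terms involve at most $m$ distinct indices, so there are at most $n^mm^{2m}$ of them. Therefore

$$E\big(\widehat F(z)-E\widehat F(z)\big)^{2m}\le m^{2m}n^{-m}.$$

Together with (A.2), this proves the moment bound. No constant depends on $z=(x,y)$, so letting every coordinate of $y$ tend to $+\infty$ gives both claims for $F_X$ and $\widehat F_X$, by bounded convergence. ∎

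PROOF OF THEOREM 3.2: Put $B=D\times S$ and $e_n=\|\widehat\alpha_n-\alpha\|_B$. Apply Lemma A.1 to the pairs $(\widehat F,F)$ and $(\widehat F_X,F_X)$, both regarded as functions of $(x,y)$. Taking expectations, Fubini's theorem and Lemma A.2 give

$$E\|\widehat F-F\|_B^{2m+d}+E\|\widehat F_X-F_X\|_B^{2m+d}=O(n^{-m}).\tag{A.3}$$

Since $0\le\widehat F\le\widehat F_X$, we have $0\le\widehat\alpha_n\le1$ and $\widehat F=\widehat\alpha_n\widehat F_X$, even where $\widehat F_X=0$. Hence

$$F_X\,(\widehat\alpha_n-\alpha)=(\widehat F-F)-\widehat\alpha_n\,(\widehat F_X-F_X).$$

The minimal point $a$ of $D$ is interior to the support of $X$, so $F_X\ge F_X(a)>0$ on $D$. It follows that

$$e_n\le\big(\|\widehat F-F\|_B+\|\widehat F_X-F_X\|_B\big)/F_X(a),$$

and (A.3) yields (1). By Markov's inequality, for each $\varepsilon>0$,

$$P(n^\theta e_n>\varepsilon)=O\big(n^{\theta d-m(1-2\theta)}\big).$$

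As $\theta<1/2$, this is summable when $m$ is large enough.

Finally, for $x'\ge x$ in $D$ and $y\in S$, (C1) gives $\widehat\alpha_n(x',y)\le\alpha(x',y)+e_n\le\alpha(x,y)+e_n$. Likewise $\widehat\alpha_n(x',y)\ge\alpha(x,y)-e_n$ for $x'\le x$ in $D$. Thus

$$\alpha-e_n\le\widehat\alpha_n^l\le\widehat\alpha_n\le\widehat\alpha_n^u\le\alpha+e_n\quad\text{on }B.$$

So $\|\widehat\alpha_n^\#-\alpha\|_B\le e_n$, which completes the proof of (2). ∎

### The limit process

ADT deduce Theorem 3.1 from a functional limit theorem for $\widehat F$ due to AÏT-SAHALIA [1993]. We prove that ingredient directly, with classical tools. These are symmetrization, Lévy's reflection applied one coordinate at a time (compare WICHURA [1969]), and the comparison of smoothed and unsmoothed processes (compare VAN DER VAART [1994]).

For a Borel set $Q\subset\mathbb R^d$, let

$$\nu_n^Q(z)=n^{-1/2}\sum_{i=1}^n\big[\mathbf 1(Z_i\in Q,\,Z_i\le z)-P(Z\in Q,\,Z\le z)\big].$$

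For $Q=\mathbb R^d$ this is $\nu_n=\sqrt n(F_n-F)$, where $F_n$ is the empirical df.

**LEMMA A.3.** *If $\pi=P(Z\in Q)$, then $E\|\nu_n^Q\|_{\mathbb R^d}^4\le2^{d+4}\pi(3\pi+1/n)$.*

PROOF: Let $\sigma_i$ be independent uniform signs, independent of the sample. For $0\le j\le d$, put

$$N_j=\sup_t\Big|\sum_{i=1}^n\sigma_i\mathbf 1(Z_i\in Q,\ Z_i^1\le t^1,\dots,Z_i^j\le t^j)\Big|.$$

Replace the centering in $\nu_n^Q$ by an independent copy of the sample, using Jensen's inequality. The resulting summands are symmetric, so multiplying them by the $\sigma_i$ does not change their joint law. The triangle inequality then gives $n^2E\|\nu_n^Q\|^4\le2^4EN_d^4$.

Fix $j\ge1$, condition on the sample, and number its points in increasing order of their $j$-th coordinate. Let $T_l$ be the sum of the first $l$ terms in the definition of $N_{j-1}$, viewed as a function of $t$. Then $N_{j-1}=\|T_n\|$ and $N_j\le\max_l\|T_l\|$.

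Given $s>0$, let $\tau$ be the first $l$ with $\|T_l\|>s$. Reversing the signs after rank $l$ preserves their law and the event $\{\tau=l\}$, and it turns $T_n$ into $2T_l-T_n$. On that event, at least one of these two functions has norm greater than $s$. So $P(\tau=l)\le2P(\tau=l,\|T_n\|>s)$, and summing over $l$ gives $P(N_j>s)\le2P(N_{j-1}>s)$.

Iterating and removing the conditioning,

$$EN_d^4\le2^dEN_0^4=2^d\big(n\pi+3n(n-1)\pi^2\big).\qquad∎$$

PROOF OF THEOREM 3.1: Choose $R$ with $\Psi\subset[0,R]^d$. The function $F$ is locally constant in $z^j$ when $z^j\notin[0,R]$, so its derivatives up to order $r$ are bounded. Let $L$ bound the first derivatives, and put $\omega_n(\delta)=\sup_{|z-z'|\le\delta}|\nu_n(z)-\nu_n(z')|$.

For $l\in\mathbb Z$, the slab $Q_{jl}=\{z:l\delta<z^j\le(l+1)\delta\}$ has probability $\pi_{jl}\le L\delta$, and $\sum_l\pi_{jl}=1$. Moving the $j$-th coordinate of $z$ by at most $\delta$ alters at most two terms of $\nu_n=\sum_l\nu_n^{Q_{jl}}$. Hence $\omega_n(\delta)\le4d\max_{j,l}\|\nu_n^{Q_{jl}}\|$. By Lemma A.3, with a constant $C$ depending only on $d$,

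$$E\,\omega_n(\delta)^4\le(4d)^4\sum_{j,l}E\|\nu_n^{Q_{jl}}\|^4\le C(L\delta+1/n).\tag{A.4}$$

We now use the general criterion for weak convergence (VAN DER VAART and WELLNER [1996], Theorems 1.5.4 and 1.5.7). Bounded processes on a compact metric space converge in distribution in $L^\infty$ to a tight limit if their finite-dimensional laws converge and their moduli of continuity satisfy $\lim_{\delta\to0}\limsup_nP(\omega_n(\delta)>\varepsilon)=0$ for all $\varepsilon>0$. By (A.4) and the multivariate central limit theorem, $\nu_n$ therefore converges in distribution to $\mathbb F$ in $L^\infty([0,R]^d)$.

Next, $\widehat F(z)=\int F_n(z-hu)K(u)\,du$ and $|\nu_n(z-hu)-\nu_n(z)|\le(1+|u|)\,\omega_n(h)$. Taylor's formula and (B2) give $\int F(z-hu)K(u)\,du=F(z)+O(h^r)$ uniformly in $z$. Consequently, by (A.4),

$$\big\|\sqrt n(\widehat F-F)-\nu_n\big\|_{\mathbb R^d}\le\omega_n(h)\int(1+|u|)|K(u)|\,du+O(\sqrt n\,h^r)=o_P(1).$$

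Letting $y\to\infty$ gives $\sqrt n(\widehat F_X-F_X)(x)=\nu_n(x,R,\dots,R)+o_P(1)$ uniformly in $x$. In particular, $\widehat F_X/F_X\to1$ in probability, uniformly on $\Psi_*$. With probability tending to one, we thus have

$$\sqrt n(\widehat\alpha_n-\alpha)=\frac{\sqrt n(\widehat F-F)-\alpha\sqrt n(\widehat F_X-F_X)}{\widehat F_X}=\Lambda\nu_n+o_P(1)$$

uniformly on $\Psi_*$, where $\Lambda g(x,y)=[g(x,y)-\alpha(x,y)g(x,R,\dots,R)]/F_X(x)$. The map $\Lambda$ is linear and bounded from $L^\infty([0,R]^d)$ to $L^\infty(\Psi_*)$, and $\Lambda\mathbb F=\mathbb A$. The continuous mapping theorem completes the proof. ∎
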